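# THE LIMITS OF DIFFUSION OPTIMISTIC LEARNING OVER PLANAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how much the choice of combination matrix can accelerate diffusion optimistic learning (DOL), run with constant step sizes on nonconvex Polyak–Łojasiewicz (PL) min-max problems over planar networks. We prove that every primitive left-stochastic matrix on a planar graph has relaxation time at least of order $1/\|p\|_3$, where $p$ is its Perron vector. Consider a large number $K$ of comparably weighted agents, a large condition number $\kappa$, gradient disagreement $G$, and a small tolerance $\varepsilon$. We show that DOL then needs $\Omega(\kappa^3GK^{2/3}\varepsilon^{-3})$ iterations in the worst case to reach primal stationarity, whatever the planar matrix and step sizes. On an infinite family of square grids, an explicit nonsymmetric matrix matches this term when the noise level is at most $G$. Symmetric matrices require $K$ in place of $K^{2/3}$, while on two stacked grids, which are not planar, the optimal factor is $K^{1/2}$.

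***Index Terms*—** Minimax optimization, nonconvex-PL, diffusion strategy, lower bounds, nonreversible Markov chains, planar graphs.

## 1. INTRODUCTION

Min-max problems with a nonconvex primal variable and a PL dual variable are a common model for adversarial learning. Cai, Alghunaim, and Sayed [1, 2] introduced DOL to solve them over networks, and proved that $O(\varepsilon^{-4})$ iterations suffice. Their analysis admits any primitive left-stochastic combination matrix, which they present as a source of design flexibility. Their bound involves the Jordan basis of the matrix and does not reveal how much this flexibility is worth.

In the *single-agent* scenario, the behavior of descent-ascent is well understood. Ha [3] showed that its complexity $\kappa^2\varepsilon^{-2}+\kappa^4\sigma^2\varepsilon^{-4}$ from [4] is tight, and that a step-size ratio of order $\kappa^2$ is necessary.

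In the *multi-agent* scenario, the sharpest results concern minimization. Disagreement among local gradients adds a term of order $G\varepsilon^{-3}$ times the inverse spectral gap [5]. The recent work [6] refines the noise term for symmetric matrices but retains the gap in the disagreement term. The work [7] computes the first-order bias for symmetric matrices and strongly convex risks. On a square grid, the gap-based factor is at least of order $K$ for every doubly-stochastic matrix (Remark 3).

Markov chain theory suggests that nonsymmetric matrices can do better. Symmetric chains on planar graphs have relaxation time $\Omega(K)$, by the argument of Spielman and Teng [8]. Nonreversible *lifted* chains can gain a square root [9, 10], but they enlarge the state space, which DOL does not do. Closest to our work, Chatterjee [11] defined a relaxation time for nonreversible chains and found the exponent $2/3$ for translation-invariant walks on the two-dimensional torus. That computation uses Fourier analysis and does not cover weights that vary across the network.

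Our contributions relative to these works are as follows: i) we prove a sharp nonreversible counterpart of the Spielman–Teng bound, valid for all planar graphs, weights, and Perron vectors; ii) we convert it into a lower bound for DOL that holds for all constant step sizes; iii) we prove an upper bound in which the relaxation time of [11] replaces the inverse gap in the disagreement term; and iv) we construct grid matrices for which the two bounds agree up to absolute constants, in the regime of Theorem 4. The lower bound concerns DOL with a fixed matrix, not all decentralized algorithms.

Section 2 describes the problem and the algorithm. Section 3 proves the bounds, Section 4 constructs the optimal matrices, and Section 5 concludes.

## 2. PROBLEM FORMULATION

As in [1], $K\ge2$ agents seek to solve

$$\min_x\max_y J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y),\qquad J_k(x,y)\triangleq\mathbb E\,Q_k(x,y;\xi_k).\tag{1}$$

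Here $p$ is the Perron vector of the combination matrix $A=[a_{\ell k}]$. We write $z=(x,y)$, $P(x)=\max_yJ(x,y)$, $W=A^\top$, and $\Pi=\mathbb 1p^\top$. The *graph* of $A$ joins $k\ne\ell$ whenever $a_{\ell k}+a_{k\ell}>0$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

### 2.1. Diffusion Optimistic Learning

Let $F_k=(\nabla_xJ_k,-\nabla_yJ_k)$, $F=\sum_kp_kF_k$, and $M=\mathrm{diag}(\mu_1I,\mu_2I)$. Starting from $z_{k,0}=z_{k,-1}=z_0$, DOL runs

$$z_{k,i+1}=\sum_\ell a_{\ell k}\Big\{z_{\ell,i}-M\big[2F_\ell(z_{\ell,i})-F_\ell(z_{\ell,i-1})+s_{\ell,i}\big]\Big\}.\tag{2}$$

The noise $s_{\ell,i}$ arises because, in each of the two blocks, both gradients are evaluated on the same fresh sample. The centroid is $z_{c,i}=\sum_kp_kz_{k,i}$.

### 2.2. Network Quantities

For a network vector $u=(u_k)$, let $\|u\|_{\mathsf p}^2=\sum_kp_k\|u_k\|^2$. The matrix $W$ is nonexpansive in this norm. We define

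$$r\triangleq\frac1{1-\|W-\Pi\|_{\mathsf p}},\qquad \Lambda\triangleq\max_{u\neq0,\ p^\top u=0}\frac{\|u\|_{\mathsf p}}{\|u-Wu\|_{\mathsf p}}.\tag{3}$$

Thus $r$ is the inverse gap, $\Lambda$ is the relaxation time of [11], and $1/2\le\Lambda\le r$. If every $a_{kk}\ge1/2$, then $2W-I$ is nonexpansive. The parallelogram law then gives $\|Wu\|_{\mathsf p}^2+\|u-Wu\|_{\mathsf p}^2\le\|u\|_{\mathsf p}^2$, so that

$$r\le2\Lambda^2.\tag{4}$$

We also define

$$\phi(t)\triangleq\max_{h\in[0,1]^K}\sum_kp_k\Big|\frac1t\sum_{j=1}^t(W^jh)_k-p^\top h\Big|.\tag{5}$$

The *averaging time* $t_A$ is the largest integer $t\ge1$ with $\phi(t)\ge\eta\triangleq10^{-4}$, or zero if there is none. Since $(I-W)\sum_{j=1}^tW^j=W-W^{t+1}$, we have

$$\Big\|\sum_{j=1}^t(W^j-\Pi)h\Big\|_{\mathsf p}\le2\Lambda\|h-\Pi h\|_{\mathsf p}.\tag{6}$$

Hence $\phi(t)\le\Lambda/t$ and $t_A\le\Lambda/\eta$.

## 3. CONVERGENCE RESULTS

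### 3.1. Assumptions

We use the conditions of [1], with an explicit initial gap and a common variance bound.

**Assumption 1.** *The maximum over $y$ is attained, and $\|\nabla_yJ(x,y)\|^2\ge2\nu\{P(x)-J(x,y)\}$ everywhere.*

**Assumption 2.** *Each $\nabla J_k$ is $L$-Lipschitz, and $\kappa\triangleq L/\nu\ge1$.*

**Assumption 3.** *$\{P(x_0)-\inf P\}+\{P(x_0)-J(z_0)\}\le\Delta$.*

**Assumption 4.** *$A$ is left-stochastic and primitive.*

**Assumption 5.** *Samples are independent across agents and iterations. At every point, $\nabla_xQ_k$ and $\nabla_yQ_k$ are unbiased and each has variance at most $\sigma^2$.*

**Assumption 6.** *$\|\nabla_xJ_k-\nabla_xJ\|\le G$ and $\|\nabla_yJ_k-\nabla_yJ\|\le G$ everywhere.*

Assumption 2 agrees with the blockwise condition in [1] up to a factor of two. Under Assumptions 1–2, it is known [4, 12, 13] that $\nabla P$ exists, is $2\kappa L$-Lipschitz, and satisfies

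$$\|\nabla P(x)-\nabla_xJ(x,y)\|\le\kappa\|\nabla_yJ(x,y)\|.\tag{7}$$

Let $T_\varepsilon(A)$ be the least $T$ for which some constant step sizes $\mu_1,\mu_2>0$ guarantee

$$\min_{0\le i<T}\mathbb E\|\nabla P(x_{c,i})\|^2\le\varepsilon^2\tag{8}$$

on every problem, of any dimension, that satisfies the assumptions. This is the primal criterion of [1].

### 3.2. Main Results

Let $(X_i)_{i\in\mathbb Z}$ be the stationary Markov chain with transition matrix $W$, and put

$$\omega\triangleq\|p\|_3=\Big(\sum_kp_k^3\Big)^{1/3}\ge\max_kp_k .$$

Suppose the graph is drawn in the plane, and let $B$ be a connected proper set of vertices. Contracting $B$ to a point places the edges between $B$ and its complement in a cyclic order. Cut this order into two nonempty arcs $I$ and $I'$.

A *passage* is a finite walk that leaves $B$ through $I$, stays outside $B$, and ends by entering $B$ through $I'$. Its *weight* is the probability that the chain follows this walk starting at time $0$. The first result says that few passages cross any given level of a suitable function.

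**Lemma 1.** *There is a real function $\Psi$ on the vertices outside $B$ such that, for every $\theta$, the passages that visit both $\{\Psi\le\theta\}$ and $\{\Psi\ge\theta\}$ have total weight at most $40\omega$.*

*Proof.* We combine the flow of transition paths [14] with a forward-backward martingale decomposition [15]. The total weight of all passages is at most one, and we may assume it is positive.

*The flow.* Let $q_e$ be the weighted number of traversals of the directed edge or self-loop $e$ by passages. Let $\pi_v$ be their weighted number of visits to $v\notin B$. By stationarity, $\pi_v$ is the probability that $X_0=v$ and time $0$ lies inside a passage. Hence $\pi_v\le p_v$. The inflow and outflow of $q$ at $v$ both equal $\pi_v$.

Fix an initial segment of a passage, ending at $v$. The weight of all its completions is the probability of the segment times the probability of next entering $B$ through $I'$ from $v$. Therefore, under the normalized weight, the law of the next edge depends only on $v$. Summing over visits shows that this law is $q_e/\pi_v$. The same argument applies to the reversed chain, so passages read backward are also Markov, with law $q_e/\pi_v$ on incoming edges.

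*The stream function.* Contract $B$ and remove loops from the drawing. Split the contracted vertex into a source carrying $I$ and a sink carrying $I'$, joined by a new edge. This preserves planarity because $I$ and $I'$ are arcs. Send the total weight back along the new edge, so that $q$ becomes a circulation. By planar duality, there is a function $\psi$ on the faces with

$$\psi(\text{left of }e)-\psi(\text{right of }e)=q_e-q_{\bar e},$$

where $\bar e$ is the reverse of $e$.

We attach a measure $m_e$ of mass $q_e$ to each directed edge. Orient the edge so that $q_e\ge q_{\bar e}$. Let $m_{\bar e}$ be an atom of mass $q_{\bar e}$ at $\psi(\text{left of }e)$. Let $m_e$ be the same atom plus Lebesgue measure on the interval between the two face values. A self-loop $e$ at $v$ receives an atom of mass $q_e$ at the value of any face incident to $v$.

As we circle $v\notin B$, the function $\psi$ crosses almost every level upward as often as downward. Therefore

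$$\sum_{e\text{ into }v}m_e=\sum_{e\text{ out of }v}m_e\triangleq m_v.\tag{9}$$

The total increase of $\psi$ around $v$ is at most $\pi_v$, so $m_v$ is supported on an interval of length at most $p_v$. The edges of $I$ are consecutive at the source and carry only outflow. Hence $\sum_{e\in I}m_e$ is Lebesgue measure on an interval. We let $\Psi(v)$ be the mean of $m_v/\pi_v$, or zero if $\pi_v=0$.

*The martingales.* Consider a passage with edges $e_0,\dots,e_N$ and interior vertices $v_1,\dots,v_N$. Given the passage, draw independent labels $\lambda_j\sim m_{e_j}/q_{e_j}$. Then

$$\lambda_j-\lambda_0=\sum_{i=1}^j\{\lambda_i-\Psi(v_i)\}-\sum_{i=1}^j\{\lambda_{i-1}-\Psi(v_i)\}.\tag{10}$$

By (9) and the Markov property, the terms of the first sum are martingale differences. The terms of the second sum are martingale differences when the passage is read backward from its end. For each martingale, the integral of the sum of squared increments against the weight is at most $\sum_v\pi_vp_v^2\le\omega^3$.

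The second sum in (10) is a difference of two values of the backward martingale. Doob's inequality therefore bounds the weighted $L^2$ norm of $\max_j|\lambda_j-\lambda_0|$ by $(2+4)\omega^{3/2}$. Thus the labeled passages with $\max_j|\lambda_j-\lambda_0|>\omega$ have weight at most $36\omega$.

Every other labeled passage satisfies $|\Psi(v_j)-\lambda_0|\le2\omega$ for all $j$. If it visits both sets, then $|\lambda_0-\theta|\le2\omega$. The weight distribution of $\lambda_0$ is $\sum_{e\in I}m_e$, so these passages have weight at most $4\omega$. □

**Theorem 1.** *Under Assumption 4, if the graph of $A$ is planar, then*

$$t_A+1\gtrsim\frac1{\|p\|_3},\qquad\Lambda\gtrsim\frac1{\|p\|_3}.\tag{11}$$

*In particular, $\Lambda\gtrsim K^{2/3}$ for uniform weights. No bound on the degrees is needed.*

*Proof.* The second inequality follows from the first and (6). For the first, we show that $\phi(t)<\eta$ implies $t\gtrsim1/\omega$. Put $n=4000t$. We may assume $n\omega\le0.01$, since otherwise the claim holds.

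*Decoupling.* Suppose one event depends on the chain up to some time, and a second depends on the chain after an independent gap that is uniform on $\{1,\dots,t\}$. Condition on the states at the two ends of the gap and apply (5). The joint probability is then within $\eta$ of the product of the probabilities. By induction, $N$ successive events separated by independent gaps of this kind have joint probability within $(N-1)\eta$ of the product.

*Choice of $B$.* Grow a connected set one vertex at a time. Stop at the first set $B$ that the chain visits during $[0,n]$ with probability at least $1/2$. One vertex adds at most $(n+1)\omega$, so this probability is at most $0.52$.

Let $\delta$ be the probability of visiting $B$ during $[0,3t]$. One thousand such windows, separated by uniform gaps, fit inside $[0,n]$. Hence $0.48\le(1-\delta)^{1000}+0.1$, which gives $\delta\le0.001$. In particular, $\Pr(X_0\in B)\le0.001$.

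*Choice of the arcs.* With probability at least $0.499$, we have $X_0\notin B$ and the chain enters $B$ by time $n$. Classify this event by the edge of first entry. Each edge accounts for at most $n\omega\le0.01$, so the cyclic order can be cut into two arcs that each account for at least $0.24$.

By stationarity, the probability that $X_0\notin B$ and $B$ was visited during $[-n,-1]$ is also at least $0.499$. Classify this event by the edge of last exit. One of the two arcs, which we call $I$, accounts for at least $0.24$. Let $E_-$ be the corresponding event and $I'$ the other arc. Let $E_+$ be the event that $X_0\notin B$ and the next entry is through $I'$, so that $\Pr(E_+)\ge0.24$.

*Counting passages.* Take $\Psi$ from Lemma 1, extend it by zero on $B$, and let $\theta$ be a median of $\Psi$ under $p$. Consider four events separated by three uniform gaps: $E_-$, the current state lying in $\{\Psi\le\theta\}$, the current state lying in $\{\Psi\ge\theta\}$, and the shifted $E_+$. The probability that all four occur and $B$ is avoided during $[0,3t]$ is at least

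$$0.24^2/4-3\eta-\delta>0.01.$$

In that case, a passage visiting both level sets starts at one of the times $-n,\dots,-1$. Lemma 1 gives $0.01\le40n\omega$, so $t\gtrsim1/\omega$. □

We next show that a long averaging time slows DOL down.

**Theorem 2.** *Suppose $\kappa\ge C$, $\varepsilon^2\le cL\Delta$, and $\varepsilon\le c\kappa G$. For every $A$ satisfying Assumption 4,*

$$T_\varepsilon(A)\gtrsim L\Delta\Big(\frac{\kappa^2}{\varepsilon^2}+\frac{\kappa^3G\,t_A}{\varepsilon^3}+\frac{\kappa^4\sigma^2}{K\varepsilon^4}\Big).\tag{12}$$

*If the graph is planar and $\|p\|_3\le c$, then $t_A$ may be replaced by $1/\|p\|_3$.*

**Remark 1.** The first and last terms, and the restriction on the step-size ratio below, are counterparts for DOL of the single-agent results in [3]. The middle term is the network effect studied here.

*Proof.* The last claim follows from Theorem 1. To prove (12), fix $T,\mu_1,\mu_2$ for which (8) holds on all admissible problems. In each step, $b$ is a sufficiently small absolute multiple of $L$, chosen anew.

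Steps 1–4 use identical noiseless risks, so all agents follow the single-agent recursion. Replacing $J(z)$ by $\varrho^2J(z/\varrho)$ preserves $L$ and $\nu$, scales trajectories and gradients by $\varrho$, and scales gaps by $\varrho^2$. Since $\varepsilon^2\le cL\Delta$, any example with initial gap $\lesssim L$ and $\inf_i\|\nabla P(x_i)\|\gtrsim L$ contradicts (8) after rescaling.

*Step 1: $\mu_2\lesssim1/L$.* Let $\chi$ be smooth, even, and supported on $[-1,1]$, with $\chi(0)=1$. For a small absolute $\delta$, the risk

$$J=-\tfrac b2y^2+\delta b\,\chi(y)\sin x$$

is $b/2$-strongly concave in $y$ and has $P=\delta b\sin x$. Start at $(0,1)$ and suppose $\gamma=\mu_2b\ge2$. The recursion $y_{i+1}=(1-2\gamma)y_i+\gamma y_{i-1}$ alternates in sign and keeps $|y_i|\ge1$. Hence $x_i=0$ forever, a contradiction. From now on we can make $\mu_2b$ as small as needed.

*Step 2: $\mu_1<\mu_2$.* Suppose otherwise, and take $J=b(-2x^2+\sqrt5xy-y^2/2)$, so that $P=bx^2/2$. The linear map $MF$ has trace $b(\mu_2-4\mu_1)\le-3b\mu_1$ and determinant $b^2\mu_1\mu_2$. It therefore has a real eigenvalue $-\gamma<0$, with an eigenvector $(1,y_0)$ satisfying $0<y_0<\sqrt5$. From this point, $x_{i+1}=x_i+\gamma(2x_i-x_{i-1})$ is increasing, a contradiction.

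*Step 3: $\mu_1\lesssim\mu_2/\kappa^2$.* Otherwise $\lambda=b\sqrt{\mu_1/\mu_2}$ lies in $[C\nu,b]$. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. Fix a smooth, compactly supported $\chi$ that equals one for $|x|\le3$. Fix a smooth $g$ supported in $(1/2,3/2)$, with $g(1)=0$ and $g'(1)=1$. For $\tau\in[0,2]$, set

$$H_x(y)=y\,e^{\mathrm j\tau\chi(x)g(|y|)},\qquad J=b\langle x,H_x(y)\rangle-\tfrac\lambda2|y|^2.$$

This risk is a quadratic plus $b$ times a compactly supported function with uniformly bounded derivatives, so it is $L$-smooth. Each $H_x$ is a norm-preserving diffeomorphism, and its inverse, obtained by negating $\tau$, is uniformly Lipschitz. With $\tilde x=bx/\lambda$,

$$J=\tfrac\lambda2|\tilde x|^2-\tfrac\lambda2|H_x(y)-\tilde x|^2.$$

Hence the PL constant is $\gtrsim\lambda$, Assumption 1 holds, and $|\nabla P|=b|\tilde x|$.

For $|x|<3$, write $H=H_x$. The pair $(\tilde x,y)$ follows the optimistic recursion with the single step size $\gamma=\mu_2\lambda$ and the rotation-equivariant field

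$$\Phi(\tilde x,y)=\big(H(y),\ y-DH(y)^\top\tilde x\big).$$

Here $H(1)=1$ and $DH(1)^\top\tilde x=\tilde x+\tau\,\mathrm{Im}\,\tilde x$. For $\theta\in[\gamma/2,2\gamma]$, let

$$\zeta=\frac{e^{\mathrm j\theta}-1}{\gamma(2-e^{-\mathrm j\theta})}=\frac{\mathrm j\theta}{\gamma}\,(1+O(\gamma)).$$

By continuity, we can choose $\theta$ so that $|\zeta|=1$. Take $\tau=(1+2\,\mathrm{Re}\,\zeta)/\mathrm{Im}\,\zeta=1+O(\gamma)$. Then $\Phi(-\bar\zeta,1)=-\zeta\,(-\bar\zeta,1)$, so $o_i=e^{\mathrm j\theta i}(-\bar\zeta,1)$ solves the recursion.

It remains to make the two initial points equal. Put $f_i=\gamma\{\Phi(o_i+d_i)-\Phi(o_i)\}$ and $d_{-1}=d_0+o_0-o_{-1}$, and consider

$$d_i=\sum_{n\ge i}f_n-f_{i-1},\qquad i\ge0.$$

On the ball $\sup_{i\ge0}2^i\|d_i\|\le1/4$, the right side has norm and Lipschitz constant $O(\gamma)$. It therefore has a fixed point, which satisfies $d_{i+1}=d_i-2f_i+f_{i-1}$. Thus $o_i+d_i$ is a trajectory with equal initial points and $3/4\le|\tilde x_i|\le5/4$. Its initial gap is $\lesssim\lambda\le b$, a contradiction.

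*Step 4: slow descent.* Take $J=P(x)-by^2/2$ and start at the origin. Let $P'=-2\varepsilon$ for $x\le\Delta/(4\varepsilon)$, after which $P'$ rises to zero with slope $L$ and stays there. The initial gap is at most $\Delta$, and $x_i=2\varepsilon\mu_1i$ on the linear part. With Step 3, this gives

$$T\ge\frac{\Delta}{8\mu_1\varepsilon^2}\gtrsim\frac{\kappa^2\Delta}{\mu_2\varepsilon^2}.\tag{13}$$

*Step 5: a slope that no agent sees.* Let $x,w$ be scalars and $y=(u,w)$. Fix a smooth $\chi(u)$, given by a fixed function of $\|u\|$, that vanishes near zero and equals one for $\|u\|\ge1$. Given radii $\varrho_k\ge0$ and vectors $h_k$ with $\sum_kp_kh_k=0$, set

$$J_k=bxw-4\nu w^2-\tfrac b2\|u\|^2+\langle h_k,u\rangle+\delta b(\varrho_kw-N_k),\tag{14}$$

where $N_k=\varrho_k^2\chi(u/\varrho_k)\sin(w/\varrho_k)$, and $N_k=0$ if $\varrho_k=0$. In every dimension,

$$|N_k|\lesssim\|u\|^2,\qquad\|\nabla N_k\|\lesssim\min\{\|u\|,\varrho_k\},\qquad\|\nabla^2N_k\|\lesssim1.$$

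In particular, Assumption 2 holds. Put $\beta=\delta b\sum_kp_k\varrho_k$. Completing the square gives

$$J=\frac{(bx+\beta)^2}{16\nu}-U-\delta b\sum_kp_kN_k,\qquad U=\frac b2\|u\|^2+4\nu\Big(w-\frac{bx+\beta}{8\nu}\Big)^2.$$

For a small absolute $\delta$, it follows that $P=(bx+\beta)^2/(16\nu)$, that $0\le P-J\le2U$, and that

$$\|\nabla_yJ\|^2\ge\tfrac14\|\nabla_yU\|^2\ge4\nu U.$$

Thus Assumption 1 holds, and

$$|P'(0)|\asymp\kappa L\sum_kp_k\varrho_k.\tag{15}$$

At $x=w=0$ and $\|u\|\ge\varrho_k$, however, $\partial_xJ_k=\partial_wJ_k=0$ and $\nabla_uJ_k=h_k-bu$. Start at $x=w=0$, and allow additive noise $\xi$ in $\nabla_u$ only. As long as every agent keeps $\|u_{k,i}\|\ge\varrho_k$, the variables $x$ and $w$ do not move, and

$$u_{i+1}=W\big[(1-2\gamma)u_i+\gamma u_{i-1}+\mu_2(h+\xi_i)\big],\qquad\gamma=\mu_2b\le\tfrac14.\tag{16}$$

We take the initial vector $(\varrho,0,\dots,0)$ with $\varrho=C\varepsilon/(\kappa L)$, and radii $\varrho_k\le\varrho$. The initial gap is $\lesssim\kappa L\varrho^2$, which is at most $\Delta$ under our hypotheses. The first coordinate of $u$ receives no input. It therefore equals $\varrho m_i$, where $m_{-1}=m_0=1$ and $m_{i+1}=(1-2\gamma)m_i+\gamma m_{i-1}$.

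*(a) Disagreement.* Suppose $t=t_A\ge1$, let $h^\circ$ attain (5), and set

$$f=\frac1t\sum_{j=0}^{t-1}W^jh^\circ-\Pi h^\circ.$$

Then $p^\top f=0$, $\|f\|_\infty\le1$, $\|f-Wf\|_\infty\le1/t$, and $\sum_kp_k|(Wf)_k|\ge\eta$. Take $u\in\mathbb R^2$, no noise, and

$$h_k=\Big(0,\ \frac{\varrho}{\mu_2}\big(f-(1-\gamma)Wf\big)_k\Big),\qquad\varrho_k=\frac\varrho2|(Wf)_k|.$$

The second coordinate of (16) has the fixed point $\varrho Wf$. By induction, its distance from this point in the maximum norm is at most $\varrho m_i$, which is the value of the first coordinate. Hence $\|u_{k,i}\|\ge\varrho_k$ for all $k$ and $i$. By (15), $|P'(x_{c,i})|>\varepsilon$ forever.

This problem must therefore violate Assumption 6. Its gradient disagreement is $\lesssim\varrho/(\mu_2t)+L\varrho$, and $L\varrho$ is a small fraction of $G$ because $\varepsilon\le c\kappa G$. Consequently,

$$1/\mu_2\gtrsim\kappa LG\,t_A/\varepsilon.\tag{17}$$

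*(b) Noise.* Take $u\in\mathbb R^{1+d}$, $h_k=0$, and $\varrho_k=\varrho/2$. Let $Q_k=J_k+\langle\xi_k,u\rangle$, where $\xi_k$ has first coordinate zero and the others are $\mathcal N(0,\sigma^2I_d/d)$.

In (16), the coefficient of the noise at lag $t$ is entrywise at least $\mu_2(1-2\gamma)^{t-1}W^t$. Each row of $W^t$ has squared Euclidean norm at least $1/K$. The last $d$ coordinates of $u_{k,i}$ are thus centered isotropic Gaussian, with total variance at least

$$\frac{\mu_2\sigma^2}{4bK}\big\{1-(1-2\gamma)^{2i}\big\}.$$

Also $m_i\ge(1-2\gamma)^i$. If $\mu_2\sigma^2/(4bK)\ge\varrho^2$, then $\mathbb E\|u_{k,i}\|^2\ge\varrho^2$ in (16) for all $k,i$. For large $d$, Chebyshev's inequality shows that with probability at least $1/2$, we have $\|u_{k,i}\|\ge\varrho/2$ for all $k$ and all $i<T$. On this event DOL follows (16), so (15) contradicts (8). Hence

$$1/\mu_2\gtrsim\kappa^2L\sigma^2/(K\varepsilon^2).\tag{18}$$

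Substituting Step 1, (17), and (18) into (13) proves (12). □

**Theorem 3.** *Under Assumptions 1–6, suppose $r<\infty$, $\mu_2=\mu\le c/(Lr)$, and $\mu_1=\mu/(4\kappa^2)$. Then*

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\Big[\frac{\|\nabla P(x_{c,i})\|^2}{\kappa^2}+\|\nabla_yJ(z_{c,i})\|^2\Big]\lesssim\frac\Delta{\mu T}+\mu L\sigma^2\|p\|_2^2+\mu^2L^2(G\Lambda+\sigma\sqrt r)^2.\tag{19}$$

*Consequently, for $\varepsilon^2\le L\Delta$,*

$$T_\varepsilon(A)\lesssim L\Delta\Big(\frac{\kappa^2r}{\varepsilon^2}+\frac{\kappa^3(G\Lambda+\sigma\sqrt r)}{\varepsilon^3}+\frac{\kappa^4\sigma^2\|p\|_2^2}{\varepsilon^4}\Big).\tag{20}$$

*Proof.* Let $q_i^2$ denote the bracket in (19), and let $\bar\sigma=\sigma\|p\|_2$. For a sequence $v$, write $[v]^2=T^{-1}\sum_{i=0}^{T-1}\mathbb E\|v_i\|^2$, using $\|\cdot\|_{\mathsf p}$ for network vectors. All such quantities below are finite. Iterates at negative times equal $z_0$.

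Given the past, the noises $s_{k,i}$ are centered and independent across agents, with second moments at most $18\sigma^2$. Let $E_i=(z_{k,i}-z_{c,i})_k$. Averaging (2) gives

$$z_{c,i+1}=z_{c,i}-M\{F(z_{c,i})+e_i+s_{c,i}\},$$

where $\mathbb E\|s_{c,i}\|^2\le18\bar\sigma^2$, the error $e_i$ is determined by the past, and

$$\|e_i\|\le L\big(2\|E_i\|_{\mathsf p}+\|E_{i-1}\|_{\mathsf p}+\|z_{c,i}-z_{c,i-1}\|\big).\tag{21}$$

*Descent.* We use a potential of the type in [4], namely $V=2P-J-\inf P\ge0$, for which $V(z_0)\le\Delta$. At $z_{c,i}$, (7) gives $\|M\nabla V\|+\|MF\|\lesssim\mu q_i$ and

$$\langle\nabla V,MF\rangle=\mu_1\big(\|\nabla P\|^2-\|\nabla P-\nabla_xJ\|^2\big)+\mu\|\nabla_yJ\|^2\ge\tfrac\mu4q_i^2.$$

For a displacement $d$, the Taylor remainder of $V$ is at most $2\kappa L\|d_x\|^2+L\|d\|^2/2$. Along the centroid update, this is $\lesssim L\mu^2(q_i^2+\|e_i\|^2+\|s_{c,i}\|^2)$. Young's inequality and telescoping yield

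$$[q]^2\lesssim\Delta/(\mu T)+[e]^2+\mu L\bar\sigma^2.\tag{22}$$

Summing $t$ consecutive updates also gives

$$[z_{c,\cdot}-z_{c,\cdot-t}]\lesssim\mu t([q]+[e])+\mu\sqrt t\,\bar\sigma.\tag{23}$$

*Deviation.* We compare all past local gradients with their values at the *current* centroid. Unrolling (2),

$$E_i=-\sum_{t=1}^i(W^t-\Pi)M\big\{(F_k(z_{c,i}))_k+R_{i,t}+s_{i-t}\big\},$$

where

$$\|R_{i,t}\|_{\mathsf p}\le2L\sum_{j\in\{t,t+1\}}\big(\|E_{i-j}\|_{\mathsf p}+\|z_{c,i}-z_{c,i-j}\|\big).$$

The first vector in braces does not depend on $t$. By (6) and Assumption 6, it contributes $\lesssim\mu G\Lambda$. For the other two, we use $\|W^t-\Pi\|_{\mathsf p}\le(1-1/r)^t$. Orthogonality of the noise, Minkowski's inequality, and (23) give

$$[E]\lesssim\mu(G\Lambda+\sigma\sqrt r)+\mu Lr[E]+\mu^2Lr^2([q]+[e])+\mu^2Lr^{3/2}\bar\sigma.$$

Combine this with (21) and (23). Since $\mu Lr\le c$, the terms in $[E]$ and $[e]$ can be absorbed, leaving

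$$[e]\lesssim\mu L(G\Lambda+\sigma\sqrt r)+\mu Lr[q]+\sqrt{\mu L}\,\bar\sigma.$$

Substituting into (22) and absorbing $[q]$ proves (19). To obtain (20), take

$$\frac1{\mu L}=C\Big\{r+\frac{\kappa(G\Lambda+\sigma\sqrt r)}\varepsilon+\frac{\kappa^2\bar\sigma^2}{\varepsilon^2}\Big\}$$

and $T=\lceil C\kappa^2\Delta/(\mu\varepsilon^2)\rceil$. □

**Remark 2.** By (7), the bound (19) controls $\nabla_xJ$ and $\nabla_yJ$ at the same iterate. The separate dual phase in [1, Theorem 2] is therefore unnecessary.

## 4. OPTIMAL COMBINATION MATRICES

### 4.1. Setting

We fix $p=\mathbb 1/K$, so that all matrices under comparison solve the same problem. They are then doubly stochastic, but need not be symmetric. The *square grid* is the $n\times n$ grid, where we take $n=m^3$ with $m$ even. The *stacked grid* is the $n\times n\times2$ grid with $n$ even. A matrix on one of these graphs may use only its edges and self-loops.

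### 4.2. Result

**Theorem 4.** *Suppose $K\ge C$, $\kappa\ge C$, $\sigma\le G$, $\varepsilon^2\le cL\Delta$, and $\varepsilon\le c\kappa GK^{-2/3}$. Over each family of primitive doubly-stochastic matrices in the table,*

$$\min_AT_\varepsilon(A)\asymp L\Delta\Big(\frac{\kappa^3GK^\alpha}{\varepsilon^3}+\frac{\kappa^4\sigma^2}{K\varepsilon^4}\Big).\tag{24}$$

| Family | $\alpha$ |
|---|---|
| Symmetric matrices on either graph | $1$ |
| All matrices on the square grid | $2/3$ |
| All matrices on the stacked grid | $1/2$ |

*Proof.* Throughout, norms and inner products are those of $\|\cdot\|_{\mathsf p}$.

*Lower bounds.* By Theorem 2, it suffices to show $t_A\gtrsim K^\alpha$. For the square grid, this is Theorem 1.

For the other cases, let $h_k$ be the column index of $k$ divided by $n$, and put $\tilde h=h-\Pi h$. Then $\|\tilde h\|^2\ge1/16$ and $\phi(t)\ge t^{-1}\sum_{j=1}^t\langle\tilde h,W^j\tilde h\rangle$. One step changes $h$ by at most $1/n$, so $\phi(t)\ge1/16-t/n$ and $t_A\gtrsim n$. If $W$ is symmetric, the inequality $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$ gives

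$$\langle\tilde h,(I-W^j)\tilde h\rangle\le j\langle\tilde h,(I-W)\tilde h\rangle\le j/n^2,$$

so $t_A\gtrsim n^2$.

*Symmetric matrices.* Weight $1/12$ on every edge gives $\Lambda=r\lesssim K$, since both grid Laplacians have spectral gap of order $n^{-2}$. Theorem 3 then gives (24).

In the remaining two cases, we construct matrices with $a_{kk}\ge1/2$ and $\Lambda\lesssim K^\alpha$. By (4) and the hypotheses, these satisfy $\sigma\sqrt r\lesssim GK^\alpha$ and $r\lesssim\kappa GK^\alpha/\varepsilon$, so Theorem 3 again gives (24). To bound $\Lambda$, let $u$ have mean zero and put $h=(I-W)u$.

*Square grid.* Divide the grid into $m^2$ square blocks of side $w=m^2$. Since $m$ is even, the blocks can be ordered in a cycle $B_1,\dots,B_{m^2}$ in which consecutive blocks are adjacent. Each block has an entry side facing its predecessor and an exit side facing its successor.

Partition each block into $w$ paths from the entry side to the exit side. Use parallel segments if these sides are opposite, and nested L-shapes if they are adjacent. Let the permutation matrix $S$ advance each vertex along its path, moving from an exit vertex to its neighbor in the next block. Let $R$ be the symmetric stochastic matrix with weight $1/4$ on edges inside blocks and zero between blocks. Define

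$$W=\tfrac12I+\tfrac14S+\tfrac14R.$$

This matrix is doubly stochastic and primitive. Let $\bar u_j$ be the mean of $u$ on the entry side of $B_j$. Summing $h$ over $B_j$ cancels the contribution of $R$ and telescopes along the paths:

$$w(\bar u_j-\bar u_{j+1})=4\sum_{k\in B_j}h_k.$$

Hence $|\bar u_j-\bar u_1|\le4K\|h\|/w$ for all $j$.

Next, join each vertex of $B_j$ to each entry vertex by moving first parallel, and then perpendicular, to the entry side. Cauchy–Schwarz along these paths gives

$$\sum_{k\in B_j}(u_k-\bar u_j)^2\le2w^2\sum_{\text{edges }k\ell\text{ in }B_j}(u_k-u_\ell)^2.$$

Since $\langle u,(I-S)u\rangle\ge0$, the edge sums over all blocks total at most $16K\langle u,h\rangle$. Therefore

$$\|u\|\le\|u-\bar u_1\mathbb 1\|\lesssim w\sqrt{\|u\|\,\|h\|}+\frac Kw\|h\|.$$

It follows that $\Lambda\lesssim w^2+K/w=2K^{2/3}$.

*Stacked grid.* We adapt the lifting idea of [9, 10]. Pair adjacent rows in the top layer and adjacent columns in the bottom layer. Let $S$ rotate each pair as a cycle of length $2n$, and let $R$ exchange the layers. Define

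$$W=\tfrac12I+\tfrac12\big(1-\tfrac1n\big)S+\tfrac1{2n}R.$$

Put $d=\|u-Ru\|$. Then $d^2\le4n\langle u,h\rangle$ and $\|u-Su\|\lesssim\|h\|+d/n$. Let $\bar u$ replace $u$ by its mean on each cycle. Then

$$\|u-\bar u\|\le2n\|u-Su\|\lesssim n\|h\|+d.$$

Every top cycle lies over every bottom cycle at exactly four sites. Hence $\|\bar u-R\bar u\|^2$ is the mean squared difference between an independently chosen top-cycle mean and bottom-cycle mean. This is at least $\|\bar u\|^2$, because $\bar u$ has mean zero. Consequently,

$$\|u\|\le3\|u-\bar u\|+d\lesssim n\|h\|+\sqrt{n\|u\|\,\|h\|},$$

which gives $\Lambda\lesssim n\asymp K^{1/2}$. □

**Remark 3.** The gap cannot detect these gains. For the centered column function $\tilde h$ and any doubly-stochastic matrix on either graph,

$$\|\tilde h\|_{\mathsf p}^2-\|W\tilde h\|_{\mathsf p}^2=\mathbb E\,\mathrm{Var}(\tilde h(X_1)\mid X_0)\le n^{-2}.$$

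Hence $r\gtrsim K$. Any bound whose disagreement factor is $r$ yields at best $\alpha=1$.

**Remark 4.** Fix $L$, $\Delta$, $\kappa$, and $\sigma=G$, and let $K$ grow. The last term of (24), which expresses linear speedup, becomes dominant after order $K^{3+4\alpha}$ iterations. The optimal transient is thus $K^7$ for symmetric matrices, $K^{17/3}$ on the square grid, and $K^5$ on the stacked grid.

## 5. CONCLUSION

We showed that no primitive left-stochastic matrix on a planar graph has relaxation time below order $1/\|p\|_3$, and that constant-step DOL inherits this limit on nonconvex-PL problems. In the regime of Theorem 4, dropping symmetry reduces the network factor on the square grid from $K$ to $K^{2/3}$. No fixed planar matrix with the same weights does better, whereas a second grid layer allows $K^{1/2}$. Our proof requires a single-valued stream function, and we leave open whether the same barrier holds for arbitrary weights on the torus.

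## 6. REFERENCES

[1] H. Cai, S. A. Alghunaim, and A. H. Sayed, "Diffusion optimistic learning for min-max optimization," in *Proc. IEEE ICASSP*, 2024.

[2] H. Cai, S. A. Alghunaim, and A. H. Sayed, "Diffusion stochastic optimization for min-max problems," *arXiv:2401.14585*, 2024.

[3] J. Ha, "Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games," *arXiv:2610.07814*, 2026.

[4] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," in *Proc. AISTATS*, 2022.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[6] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," *arXiv:2606.09154*, 2026.

[7] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," *arXiv:2601.07021*, 2026.

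[8] D. A. Spielman and S.-H. Teng, "Spectral partitioning works: Planar graphs and finite element meshes," *Linear Algebra and its Applications*, 2007.

[9] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Annals of Applied Probability*, 2000.

[10] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. ACM STOC*, 1999.

[11] S. Chatterjee, "Spectral gap of nonreversible Markov chains," *arXiv:2310.10876*, 2023.

[12] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[13] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," in *Proc. NeurIPS*, 2019.

[14] P. Metzner, C. Schütte, and E. Vanden-Eijnden, "Transition path theory for Markov jump processes," *Multiscale Modeling & Simulation*, 2009.

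[15] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.
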